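# The Largest Possible Gain of a Higher-Order Kolmogorov-Smirnov Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the higher-order Kolmogorov-Smirnov (KS) two-sample test can gain over its classical competitors. Fix an order $k\ge1$, and consider all pairs of continuous distributions that its permutation version detects with $n$ observations per sample. To detect the same pairs, the KS test needs $\Theta(n^2)$ observations, the best reweighted KS test needs $n(\log n)^{1+o(1)}$, and the best rank test needs $\Theta(n\sqrt{\log n})$. We impose no moment or smoothness conditions, and the constants do not depend on $k$. The lower bounds come from explicit, compactly supported examples. Our optimal rank test matches, at the same cost, every permutation test based on an integral probability metric over monotone functions, so no other test of this form can gain more. The same three rates hold for the permutation $t$-test.

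## 1 INTRODUCTION

The Kolmogorov-Smirnov (KS) test compares independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$ through the largest gap between their empirical distribution functions. Write $P_n,Q_n$ for the empirical distributions and $Pf=\int f\,dP$. The KS statistic is then an integral probability metric (IPM),

$$\rho(P_n,Q_n;\mathcal F)=\sup_{f\in\mathcal F}|P_nf-Q_nf|, \tag{1}$$

where $\mathcal F$ is the unit ball of total variation.

To improve sensitivity in the tails, Wang et al. (2014) and Sadhanala et al. (2019) moved the total variation constraint to the $k$th derivative. By Theorem 1 of the latter paper, their *$k$th-order KS statistic* equals $\rho(P_n,Q_n;\mathcal G_k)$, where

$$\mathcal G_k=\{g_t^+:t\ge0\}\cup\{g_t^-:t\le0\},\qquad g_t^+(x)=\frac{(x-t)_+^k}{k!},\quad g_t^-(x)=\frac{(t-x)_+^k}{k!}.$$

With the convention $(a)_+^0=1\{a>0\}$, the case $k=0$ is the KS statistic. Sadhanala et al. proved consistency, recommended calibration by permutation, and reported gains in simulations. They left a formal comparison of power with the KS test open.

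Such a comparison should also include the older remedy for poor tail sensitivity, which is to reweight the gap between the distribution functions. The usual reweighted tests depend only on ranks, so their null laws are free of $P$. The higher-order test gives up this property. We ask how much it can obtain in return.

**The Cost of Matching a Higher-Order KS Test.** Throughout, distributions are continuous, the two samples have equal size, and $\alpha\in(0,1/6)$ is fixed. Positive constants $c,C,n_0$ depend only on $\alpha$ and may change between statements.

Given a statistic $T$, let $T^\pi$ be its value on a split $\pi$ of the pooled sample into two groups of size $n$. Let $p$ be the fraction of the $\binom{2n}{n}$ splits with $T^\pi\ge T$. The permutation test rejects when $p\le\alpha$. A test *detects* $(P,Q)$ if it rejects with probability at least $1-\alpha$. Define

$$\mathcal A_k(n)=\{(P,Q):\text{the $k$th-order KS permutation test detects $(P,Q)$ at sample size $n$}\}.$$

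We consider three kinds of level $\alpha$ competitors, each given $N$ observations per sample.

- The KS test itself.
- *Pointwise tests.* These reject when $(t,F_{P_N}(t),F_{Q_N}(t))\in R$ for some $t\in\mathbb R$, where $F$ denotes a distribution function and $R$ is a fixed Borel set. They include the two-sample forms of the variance-weighted KS, Rényi-type, Berk-Jones and higher criticism tests, and unions of their rejection regions.
- *Rank tests.* These are arbitrary, possibly randomized, functions of the vector of ranks in the pooled sample.

Let $N_{\rm KS}(k,n)$, $N_{\rm pt}(k,n)$ and $N_{\rm rank}(k,n)$ be the smallest $N$ at which one test of the given kind detects every pair in $\mathcal A_k(n)$.

**Theorem 1.** *For all $k\ge1$ and $n\ge n_0$,*

$$
\begin{aligned}
c\,n^2&\le N_{\rm KS}(k,n)\le C\,n^2,\\
c\,\frac{n\log n}{\log\log n}&\le N_{\rm pt}(k,n)\le C\,n\log n\,\log\log n,\\
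c\,n\sqrt{\log n}&\le N_{\rm rank}(k,n)\le C\,n\sqrt{\log n}.
\end{aligned}
$$

*The tests attaining the upper bounds depend only on $N$ and $\alpha$.*

All proofs are collected in the appendix.

**Motivating Example.** Let $P$ be concentrated near $0$, and obtain $Q$ by moving mass $C/n$ to a neighborhood of $1$. A higher-order test notices the few displaced observations. The KS distance is only $C/n$, so the KS test needs order $n^2$ observations. Reweighting largely repairs this example, because the discrepancy is visible at a single extreme quantile.

A harder example spreads the discrepancy over $J\asymp\log n$ dyadic ranges of tail probability. At sample size $n$, each range carries a squared signal-to-noise ratio of order $1/J$. If the observations are suitably spaced, the function $x_+^k$ adds up these weak signals and detects their sum. A pointwise test cannot add them, and loses a factor close to $J$. A rank test can add them, but the spacing that says how to do so is hidden from it. It can still add their squares, which loses a factor $\sqrt J$.

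**Summary of Contributions.**

- We prove a necessary condition for power that applies to every permutation test based on an IPM over monotone functions. It holds in finite samples and needs no moments.
- We construct pairs on which the higher-order KS test beats any given rank test by a factor of order $\sqrt{\log n}$. Each of them also defeats all pointwise tests by nearly a factor $\log n$, including tests designed for that pair.
- We give a rank test, computable in $O(N\log N)$ time, which shows that $\sqrt{\log n}$ cannot be improved.

**Other Related Work.** Paik et al. (2023) extend the higher-order test to several dimensions and prove consistency. Zou et al. (2026) derive local power functions for related metrics built from integrated quantiles. Reweighted KS tests are developed by Anderson and Darling (1952), Canner (1975), and Mason and Schuenemeyer (1983). Inglot et al. (2019) compute the intermediate efficiency of one such test relative to KS, and Ledwina (2026) reviews the area. We know of no earlier comparison of the higher-order test with these tests that is uniform over alternatives.

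The third line of Theorem 1 concerns the classical question of what is lost by using ranks. For location shifts, the Pitman efficiency relative to the $t$-test is at least $0.864$ for the Wilcoxon test (Hodges and Lehmann, 1956), and at least $1$ for normal scores (Chernoff and Savage, 1958). Adaptive rank tests have further asymptotic efficiency properties (Hájek, 1962; Ducharme and Ledwina, 2003). Corollary 2 below shows that no constant efficiency bound holds uniformly over all pairs, and finds the rate that replaces it.

The closest mathematical precedent is Wei et al. (2019). For testing against the monotone cone in the $d$-dimensional Gaussian sequence model, they show that the squared minimax radius has order $\sqrt{\log d}$. Our exponent has the same geometric source. Here we must also show that success of a permutation test forces a monotone signal, and then detect that signal from ranks with both distributions unknown.

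Several tools are borrowed. The random-sign lower bound follows Ingster's method (Ingster and Suslina, 2003). Lemma 1 uses a derivative formula in the style of Margulis (1974) and Russo (1981). Generating a permutation from pairs and random signs is standard; see Kim et al. (2022). Our rank test bins the data by a reference sample and compares the bins at several scales, as Diakonikolas et al. (2015) do for a different distance. Its statistic is an unbiased kernel statistic of the form in Gretton et al. (2012).

**Outline.** Section 2 bounds the power of the higher-order test from both sides. Section 3 constructs the examples, and Section 4 gives the matching tests. Section 5 discusses the $t$-test and what remains open.

## 2 POWER OF THE HIGHER-ORDER TEST

Let $H=(P+Q)/2$. The relevant measure of separation is the best signal-to-noise ratio of a monotone score,

$$\delta=\delta(P,Q)=\sup\{|(P-Q)f|:f\text{ nondecreasing},\ Hf^2\le1\}. \tag{2}$$

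Thus $|(P-Q)f|\le\delta\sqrt{\mathrm{Var}_H(f)}$ for every monotone $f\in L_2(H)$. Also $\delta\le2$, and $\delta>0$ whenever $P\ne Q$.

### 2.1 A Necessary Condition

Call an event *monotone* if, for each coordinate, its indicator is either nondecreasing or nonincreasing in that coordinate. When $\delta$ is small, such events cannot distinguish $P$ from $Q$.

**Lemma 1.** *Let $E\subseteq\mathbb R^{2r}$ be a monotone Borel event. Put $P_\lambda=(1-\lambda)P+\lambda Q$ and $\phi(\lambda)=(P_\lambda^{\otimes r}\otimes P_{1-\lambda}^{\otimes r})(E)$. Then $|\phi(\lambda)-\phi(\lambda')|\le\delta\sqrt{2r}$ for all $\lambda,\lambda'\in[0,1]$.*

The lemma does not apply directly to a permutation test, whose critical value moves with the data. A total variation argument is also unavailable, since mutually singular $P,Q$ can have arbitrarily small $\delta$. We instead write $T$ and $T^\pi$ in terms of four one-sided suprema. Comparisons among these become monotone after conditioning on part of the data.

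**Theorem 2.** *Let $\mathcal F$ be any countable class of monotone real functions, and let $p$ be the permutation $p$-value of (1). For all $P,Q$ and $n$,*

$$\mathbb E\,p\ge\frac{1-4\delta\sqrt n}{3}.$$

*Hence, if the permutation test detects $(P,Q)$, then*

$$n\delta^2\ge(1-6\alpha)^2/16. \tag{3}$$

Rational knots suffice in $\mathcal G_k$, so the theorem covers every order. It also covers any other fixed anchor in place of $0$, and any maximum over knots and orders with fixed weights.

**Remark 1.** Other calibrations obey a similar bound. The usual Monte Carlo $p$-value has expectation at least $\mathbb E\,p$, so (3) holds for it too. For a fixed threshold $\tau$, the event $\{T>\tau\}$ is a union of two monotone events. If it has probability at most $\alpha$ under $(H,H)$, Lemma 1 bounds its probability under $(P,Q)$ by $2\alpha+2\delta\sqrt{2n}$.

### 2.2 A Sufficient Condition

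**Proposition 1.** *Let $k\ge0$, $\rho_k=\rho(P,Q;\mathcal G_k)>0$, and $\sigma_k^2=\int(|x|^k/k!)^2\,dH(x)$. Then $(P,Q)\in\mathcal A_k(n)$ whenever*

$$n\ge\frac{72\,\sigma_k^2}{\alpha^2\rho_k^2}.$$

*The same holds for the test based on any subclass of $\mathcal G_k$, with $\rho_k$ replaced by the IPM of that subclass.*

It follows that (3) is sharp for every pair, once the data are expressed on the best scale.

**Corollary 1.** *Let $k\ge1$ and $P\ne Q$. Let $n^*$ be the smallest sample size at which the $k$th-order test detects $(P,Q)$ after some continuous, strictly increasing transformation of the data. Then $c/\delta^2\le n^*\le C/\delta^2$.*

## 3 LOWER BOUNDS

### 3.1 Construction

Fix $k\ge1$, and set

$$J=\lfloor\tfrac12\log_2n\rfloor,\qquad C_0=\frac{21600}{\alpha^2},\qquad\theta^2=\frac{C_0}{nJ}.$$

Then $\theta2^{J/2}\le Cn^{-1/4}$, which is at most $1/2$ for $n\ge n_0$.

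For $j=1,\dots,J$, let $B_j=(2^{-j},2^{1-j}]$, with midpoint $u_j$. Let $\chi_j$ equal $2^{j/2}$ on the left half of $B_j$, $-2^{j/2}$ on the right half, and $0$ elsewhere. These functions are orthonormal under the uniform law $U$ on $[0,1]$. For $\epsilon\in\{-1,1\}^J$, let $V_\epsilon$ have density $1+\theta\sum_j\epsilon_j\chi_j$ on $[0,1]$.

Let $S_\epsilon$ be the larger of the sets $\{j:\epsilon_j=1\}$ and $\{j:\epsilon_j=-1\}$, with ties broken arbitrarily. Define

$$f_\epsilon(u)=\sum_{j\in S_\epsilon}2^{j/2}\,1\{u\le u_j\}.$$

Take a smooth positive function $\tilde f_\epsilon$ on $[0,1]$, with negative derivative, that approximates $f_\epsilon$ in $L_2(U)$. Finally, let $P_\epsilon$ and $Q_\epsilon$ be the images of $U$ and $V_\epsilon$ under

$$h_\epsilon=(k!\,\tilde f_\epsilon)^{1/k}.$$

**Lemma 2.** *For $n\ge n_0$, the approximations can be chosen so that $(P_\epsilon,Q_\epsilon)\in\mathcal A_k(n)$ for every $\epsilon$.*

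We fix such a choice. Each pair has densities bounded above and below on a common compact interval, with ratio $1+O(n^{-1/4})$.

### 3.2 Rank Tests

The law of the ranks under $(P_\epsilon,Q_\epsilon)$ does not involve $h_\epsilon$. A rank test must therefore work without knowing the signs.

**Theorem 3.** *Let $n\ge n_0$. For every level $\alpha$ rank test with $N$ observations per sample, there is an $\epsilon$ such that its power against $(P_\epsilon,Q_\epsilon)$ is at most*

$$\alpha+\frac12\Big(\exp\Big\{\frac{C_0^2N^2}{2n^2J}\Big\}-1\Big)^{1/2}.$$

In particular, if $N=o(n\sqrt{\log n})$, the worst-case power over $\mathcal A_k(n)$ is at most $\alpha+o(1)$.

### 3.3 Pointwise Tests

The two distributions give the same mass to each interval $h_\epsilon(B_j)$. After conditioning on the counts in these intervals, a pointwise test becomes a union of independent tests, one per interval.

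**Theorem 4.** *Let $0<\eta\le1$, and let $n$ be large enough in terms of $\alpha$ and $\eta$. Fix any $\epsilon$. Consider a pointwise test that rejects with probability at most $\alpha$ under $(P_\epsilon,P_\epsilon)$ and has sample size*

$$N\le\frac{\eta^2\,nJ}{16\,C_0\log J}.$$

*Its power against $(P_\epsilon,Q_\epsilon)$ is at most $e^\eta\alpha+J^{-1/2}$.*

**Remark 2.** Here the test may be chosen with full knowledge of the pair. Integrating the gap between distribution functions therefore gives an advantage that no fixed rejection boundary for the gap can reproduce. Taking all $\epsilon_j=1$ shows that this happens even for stochastically ordered pairs.

### 3.4 The KS Test

**Proposition 2.** *Let $k\ge1$, $n\ge n_0$ and $\beta=72/(\alpha^2n)$. For small enough $\gamma>0$, the pair*

$$P=\mathrm{Unif}(0,\gamma),\qquad Q=(1-\beta)P+\beta\,\mathrm{Unif}(1,1+\gamma)$$

*belongs to $\mathcal A_k(n)$, and the KS test does not detect it at any sample size $N\le cn^2$.*

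## 4 UPPER BOUNDS

By Theorem 2, it is enough to detect all pairs with $\delta^2\ge c/n$.

### 4.1 A Weighted Haar Inequality

Let $d\ge4$ be a power of two. The orthonormal Haar basis of $\mathbb R^d$ consists of a constant vector and vectors $\psi_{j,\ell}$, for $0\le j<\log_2d$ and $1\le\ell\le2^j$. The vector $\psi_{j,\ell}$ is supported on the $\ell$th of $2^j$ equal consecutive blocks. It equals a positive constant on the first half of that block and its negative on the second half.

Give the constant vector weight $w=1$, and give $\psi_{j,\ell}$ weight

$$w=\min\{\ell,\ 2^j+1-\ell\}^{-3/4}.$$

**Lemma 3.** *We have $\sum_\psi w_\psi^2\le6\log_2d$. Moreover, every monotone $v\in\mathbb R^d$ satisfies*

$$\sum_\psi\langle v,\psi\rangle^2/w_\psi\le14\|v\|^2.$$

The first bound will control the noise. The second ensures that the weights preserve any monotone signal up to a constant.

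### 4.2 An Optimal Rank Test

Given $N\ge4$, let $d$ be the largest power of two not exceeding $N$, and put $s=d/2$. Sort the *reference points* $x_1,\dots,x_s,y_1,\dots,y_s$ as $\xi_1<\dots<\xi_d$. Let $r(z)=\#\{i:\xi_i\le z\}$, and define

$$\Phi(z)=\big(\sqrt{w_\psi}\,\psi(r(z))\big)_\psi\in\mathbb R^d,$$

with $\Phi(z)=0$ when $r(z)=0$. Put $D_i=\Phi(x_{s+i})-\Phi(y_{s+i})$ for $i=1,\dots,s$. The test rejects when

$$S=\sum_{i\ne j}\langle D_i,D_j\rangle>\sqrt{96\log_2(d)/\alpha}. \tag{4}$$

This is a rank test. Each $D_i$ has $O(\log N)$ nonzero entries, and $S=\|\sum_iD_i\|^2-\sum_i\|D_i\|^2$, so it takes $O(N\log N)$ time.

**Theorem 5.** *The test (4) has level $\alpha$. It detects every pair with $N\delta^2\ge C\sqrt{\log N}$.*

**Remark 3.** The null law of $S$ does not depend on $P$. Its exact quantile can replace the threshold in (4), and this can only increase the power.

**Remark 4.** By Theorems 2 and 5, this one test, given $Cn\sqrt{\log n}$ observations, detects every pair that any permutation IPM test over monotone functions detects with $n$. The function class may even be chosen for the pair. So each order $k\ge1$ already attains the largest gain over ranks available to such tests.

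### 4.3 The KS Test and a Reweighted Version

Let $W(t)=N(F_{P_N}(t)-F_{Q_N}(t))$. Let $m(t)$ be the smaller of the numbers of pooled observations in $(-\infty,t]$ and in $(t,\infty)$. Consider the variance-weighted test that rejects when

$$W(t)^2>\lambda_N\,m(t)\ \text{ for some }t,\qquad\lambda_N=16\log\frac{8(\log_2N+2)}{\alpha}. \tag{5}$$

**Proposition 3.** *The KS test detects every pair with $N\delta^4\ge1152/\alpha^2$. For $N\ge16$, the pointwise test (5) has level $\alpha$ and detects every pair with $N\delta^2\ge C\log N\log\log N$.*

## 5 DISCUSSION

The higher-order KS test can reduce the sample size of the KS test to its square root, and no further. A simple reweighting recovers this gain up to a factor $(\log n)^{1+o(1)}$. The factor that no rank test can recover uniformly is $\sqrt{\log n}$. Our examples use only the witness $g_0^+$, so they also settle the corresponding question for means.

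**Corollary 2.** *Theorem 1 remains true when $\mathcal A_k(n)$ is replaced by the set of pairs that the two-sided permutation $t$-test detects at sample size $n$.*

These are worst-case comparisons, and we have not optimized the constants. For pointwise tests, the exponent of $\log n$ is exact, but our bounds differ by a factor $(\log\log n)^2$. The proof of Theorem 2 uses equal sample sizes and a function class fixed in advance. Unbalanced designs, and classes chosen from the data, remain open.

## A APPENDIX

We use two elementary facts repeatedly. First, let $f_L$ be $f$ clipped to $[-L,L]$. We have $|P-Q|\le2H$ as measures, and $(|f|-L)_+\le f^2/(4L)$. Hence

$$|(P-Q)(f-f_L)|\le\frac1{2L}\qquad\text{when }Hf^2\le1. \tag{6}$$

Second, a uniform split of $2n$ points can be generated by *random pairing*. Arrange the points uniformly at random into $n$ ordered pairs $(z_i,z_i')$. Then use independent uniform signs $\omega_i$ to decide which member of each pair joins the first group.

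### A.1 Proof of Lemma 1

Fix $\lambda\in(0,1)$, and let $(Z_1,\dots,Z_{2r})$ have the product law in the statement. Let $h_i(z)$ be the probability of $E$ when the $i$th coordinate is set to $z$. Each $h_i$ is monotone. The function $\phi$ is a polynomial, and the product rule gives

$$|\phi'(\lambda)|\le\sum_{i=1}^{2r}|(P-Q)h_i|\le\delta\sum_{i=1}^{2r}\sqrt{\mathrm{Var}_H(h_i)}.$$

Put $a(\lambda)=2\min\{\lambda,1-\lambda\}$. Both $P_\lambda$ and $P_{1-\lambda}$ are at least $a(\lambda)H$ as measures, so $\mathrm{Var}_H(h_i)\le\mathrm{Var}(h_i(Z_i))/a(\lambda)$.

The centered variables $h_i(Z_i)-\phi(\lambda)$ are projections of $1_E-\phi(\lambda)$ onto mutually orthogonal subspaces. Hence $\sum_i\mathrm{Var}(h_i(Z_i))\le\mathrm{Var}(1_E)\le1/4$. By Cauchy-Schwarz,

$$|\phi'(\lambda)|\le\frac{\delta\sqrt{2r}}{2\sqrt{a(\lambda)}}.$$

The result follows because $\int_0^1a(\lambda)^{-1/2}\,d\lambda=2$. ∎

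### A.2 Proof of Theorem 2

Changing signs if necessary, assume that every $f\in\mathcal F$ is nondecreasing. Fix a split $\pi$. It exchanges $r$ of the $x$'s with $r$ of the $y$'s, for some $0\le r\le n$. By exchangeability within each sample, we may take these to be the first $r$ when computing $\mathbb P(T>T^\pi)$. Define

$$A(f)=\sum_{i>r}\big(f(x_i)-f(y_i)\big),\qquad B(f)=\sum_{i\le r}\big(f(x_i)-f(y_i)\big),$$

and, for $a,b\in\{+,-\}$,

$$M_{a,b}=\sup_{f\in\mathcal F}\big(aA(f)+bB(f)\big).$$

Then

$$nT=\max\{M_{+,+},M_{-,-}\},\qquad nT^\pi=\max\{M_{+,-},M_{-,+}\}.$$

Order the four indices by $M_{a,b}$, breaking ties with i.i.d. uniform marks $\zeta_{a,b}$ independent of the data. Say that an index *beats* those below it. Define the events

$$
\begin{aligned}
E(a,b)&=\{(a,b)\text{ beats the other three}\},\\
E_B(a,b)&=\{(a,b)\text{ beats }(a,-b)\text{ and }(-a,-b)\},\\
E_A(a,b)&=\{(a,b)\text{ beats }(-a,b)\text{ and }(-a,-b)\}.
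\end{aligned}
$$

Condition on the marks and on the pairs $(x_i,y_i)$ with $i>r$. For $i\le r$, both $M_{+,+}$ and $M_{-,+}$ are nondecreasing in $x_i$ and nonincreasing in $y_i$. Both $M_{+,-}$ and $M_{-,-}$ move in the opposite directions. So $E_B(a,b)$ is a monotone event in the remaining $2r$ coordinates.

Exchanging $x_i$ with $y_i$ for all $i\le r$ replaces $B$ by $-B$. If we also exchange $\zeta_{a,+}$ with $\zeta_{a,-}$ for both values of $a$, then $E_B(a,b)$ becomes $E_B(a,-b)$. The law of the marks is unchanged. Lemma 1, with $\lambda=0$ and $\lambda'=1$, therefore gives

$$\mathbb P(E_B(a,-b))\ge\mathbb P(E_B(a,b))-\delta\sqrt{2r}\ge\mathbb P(E(a,b))-\delta\sqrt{2r}.$$

Conditioning instead on the marks and the first $r$ pairs gives

$$\mathbb P(E_A(-a,b))\ge\mathbb P(E(a,b))-\delta\sqrt{2(n-r)}.$$

The events $E(a,b)$, $E_B(a,-b)$ and $E_A(-a,b)$ are disjoint. Indeed, each makes a different one of $(a,b)$, $(a,-b)$, $(-a,b)$ the highest of these three indices. Hence

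$$3\,\mathbb P(E(a,b))\le1+\delta\big(\sqrt{2r}+\sqrt{2(n-r)}\big)\le1+2\delta\sqrt n.$$

Since $\{T>T^\pi\}\subseteq E(+,+)\cup E(-,-)$, we obtain $\mathbb P(T^\pi\ge T)\ge(1-4\delta\sqrt n)/3$. Averaging over $\pi$ proves the first claim.

If the test detects $(P,Q)$, then $\mathbb E\,p\le\alpha+\mathbb P(p>\alpha)\le2\alpha$. This gives (3). ∎

### A.3 Proof of Proposition 1

Let $G(z)=|z|^k/k!$, and generate $\pi$ by random pairing. Then $nT^\pi\le Y+Y'$, where

$$Y=\sup_{g\in\mathcal G_k}\Big|\sum_i\omega_ig(z_i)\Big|$$

and $Y'$ is defined in the same way from the $z_i'$.

Condition on the data and the pairing. List the positive $z_i$ in decreasing order. For $t\ge0$, the ratios $g_t^+(z_i)/G(z_i)=(1-t/z_i)_+^k$ lie in $[0,1]$ and are nonincreasing along this list. By summation by parts, $|\sum_i\omega_ig_t^+(z_i)|$ is at most the largest absolute partial sum of the terms $\omega_iG(z_i)$ along the list. The same argument applies to $g_t^-$ and the negative $z_i$.

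Doob's $L_2$ inequality now bounds the conditional mean of $Y^2$ by $4\sum_iG(z_i)^2$, and similarly for $Y'$. Averaging over the data,

$$\mathbb E(T^\pi)^2\le\frac{8\cdot2n\sigma_k^2}{n^2}=\frac{16\sigma_k^2}{n}.$$

This bound also holds for every subclass.

Take $g$ in the class with $\rho=|(P-Q)g|>0$. The variance of $(P_n-Q_n)g$ is at most $2\sigma_k^2/n$. Therefore

$$\mathbb E\,p=\mathbb P(T^\pi\ge T)\le\mathbb P(T\le\rho/2)+\mathbb P(T^\pi\ge\rho/2)\le\frac{(8+64)\sigma_k^2}{n\rho^2}.$$

Letting $\rho$ approach $\rho_k$ gives $\mathbb E\,p\le\alpha^2$. Markov's inequality then gives $\mathbb P(p>\alpha)\le\alpha$. ∎

### A.4 Proof of Corollary 1

For any increasing transformation $h$, the class $\{g\circ h:g\in\mathcal G_k\}$ consists of monotone functions. The lower bound follows from Theorem 2.

For the upper bound, choose a continuous, strictly increasing $f$ with $Hf^2\le1$ and $|(P-Q)f|\ge\delta/2$. To obtain it, take a near maximizer in (2), clip it, mollify it, add a small multiple of $\arctan$, and rescale. Since $H$ is continuous, these steps can be made arbitrarily accurate in $L_2(H)$.

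Let $h=\mathrm{sign}(f)(k!|f|)^{1/k}$. Then $g_0^+\circ h=f_+$ and $g_0^-\circ h=f_-$. The transformed pair has $\sigma_k\le1$ and $\rho_k\ge\delta/4$. Proposition 1 gives $n^*\le\lceil1152/(\alpha^2\delta^2)\rceil\le C/\delta^2$. ∎

### A.5 Proof of Lemma 2

The integral $2^{j/2}\int_0^{u_j}\chi_i$ equals $1/2$ when $i=j$ and is zero otherwise. All indices in $S_\epsilon$ carry the same sign, so

$$|(V_\epsilon-U)f_\epsilon|=\theta|S_\epsilon|/2\ge\theta J/4.$$

Since $u_j=\frac32\,2^{-j}$,

$$Uf_\epsilon^2=\frac32\sum_{i,j\in S_\epsilon}2^{-|i-j|/2}\le\frac32(3+2\sqrt2)J.$$

The density of $(U+V_\epsilon)/2$ is at most $5/4$, so the second moment of $f_\epsilon$ under this law is less than $11J$.

As $f_\epsilon$ is nonnegative and nonincreasing, it is an $L_2(U)$ limit of smooth positive functions with negative derivative. Choose $\tilde f_\epsilon$ with $|(V_\epsilon-U)\tilde f_\epsilon|\ge\theta J/5$ and with second moment at most $12J$ under $(U+V_\epsilon)/2$.

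Now $h_\epsilon>0$ and $g_0^+\circ h_\epsilon=\tilde f_\epsilon$. Hence $\rho_k\ge|(P_\epsilon-Q_\epsilon)g_0^+|\ge\theta J/5$ and $\sigma_k^2\le12J$. Thus

$$\frac{72\sigma_k^2}{\alpha^2\rho_k^2}\le\frac{21600}{\alpha^2\theta^2J}=n,$$

and Proposition 1 applies. ∎

### A.6 Proof of Theorem 3

Every $h_\epsilon$ is strictly decreasing. So applying the test under $(P_\epsilon,Q_\epsilon)$ amounts to applying one fixed level $\alpha$ test, the same test with ranks reversed, under $(U,V_\epsilon)$.

Let $\bar V=2^{-J}\sum_\epsilon V_\epsilon^{\otimes N}$. The average power over $\epsilon$ is at most

$$\alpha+d_{\rm TV}(\bar V,U^{\otimes N})\le\alpha+\tfrac12\sqrt{\chi^2(\bar V,U^{\otimes N})}.$$

For independent uniform $\epsilon,\epsilon'$, orthonormality gives

$$1+\chi^2(\bar V,U^{\otimes N})=\mathbb E\big(1+\theta^2\langle\epsilon,\epsilon'\rangle\big)^N\le\cosh(N\theta^2)^J\le\exp(JN^2\theta^4/2).$$

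Here $1+\theta^2\langle\epsilon,\epsilon'\rangle$ is nonnegative, being the integral of a product of densities. Substitute $\theta^2=C_0/(nJ)$, and choose an $\epsilon$ whose power is at most the average. ∎

### A.7 Proof of Theorem 4

Let $I_j=h_\epsilon(B_j)$ for $1\le j\le J$, and let $I_0$ be the rest of the line. The part of $I_0$ lying below the other intervals has no mass. Let $\mathcal C$ record the number of observations from each sample in each $I_j$. Since $P_\epsilon(I_j)=Q_\epsilon(I_j)$, the law of $\mathcal C$ is the same under the null $(P_\epsilon,P_\epsilon)$ and the alternative $(P_\epsilon,Q_\epsilon)$.

**Conditional independence.** Let $E_j$ be the event that the rejection condition holds at some $t\in I_j$. It is the projection of a Borel set, and so is universally measurable. Given $\mathcal C$, it depends only on the two unordered sets of observations in $I_j$. Under either hypothesis, $E_0,\dots,E_J$ are therefore conditionally independent. Write $p_j$ and $q_j$ for their conditional probabilities under the null and the alternative.

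Write $y_i=h_\epsilon(v_i)$. The conditional log likelihood ratio of the observations in $I_j$ is

$$\Lambda_j=\sum_{i=1}^N\log\big(1+\theta\epsilon_j\chi_j(v_i)\big)\quad(j\ge1),\qquad\Lambda_0=0.$$

**Each likelihood ratio is small.** Put $\lambda=2\log(J)/\eta$. For large $n$, we have $\lambda\ge1$ and $\lambda\theta2^{J/2}\le1$. Under $V_\epsilon$, the function $\epsilon_j\chi_j$ has mean $\theta$ and second moment $1$. Using $\log(1+x)\le x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get under the alternative

$$\mathbb Ee^{\lambda\Lambda_j}\le(1+\lambda\theta^2+\lambda^2\theta^2)^N\le e^{2N\lambda^2\theta^2}\le J^{1/2}.$$

The last step uses the assumption on $N$. Markov's inequality gives $\mathbb P(\Lambda_j>\eta)\le J^{-3/2}$.

**Combining the intervals.** Under the alternative, put

$$q_j'=\mathbb P(E_j,\ \Lambda_j\le\eta\mid\mathcal C),\qquad r_j=\mathbb P(\Lambda_j>\eta\mid\mathcal C).$$

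Then $q_j'\le e^\eta p_j$ and $q_j\le q_j'+r_j$. The function $a\mapsto1-\prod_j(1-aq_j')$ is concave on $[0,1]$ and vanishes at $0$. Comparing its values at $1$ and $e^{-\eta}$ gives

$$1-\prod_j(1-q_j)\le1-\prod_j(1-q_j')+\sum_jr_j\le e^\eta\Big(1-\prod_j(1-p_j)\Big)+\sum_jr_j.$$

Averaging over the common law of $\mathcal C$ bounds the power by $e^\eta\alpha+J\cdot J^{-3/2}$. ∎

### A.8 Proof of Proposition 2

As $\gamma\to0$, we have $(k!)^2\sigma_k^2\to\beta/2$ and $k!\,(Q-P)g_0^+\to\beta$. So $\sigma_k^2/((Q-P)g_0^+)^2\le1/\beta$ for small $\gamma$. Proposition 1 places the pair in $\mathcal A_k(n)$.

For continuous data, the KS permutation test rejects when its statistic exceeds a constant $\tau_N$. Draw both samples from $P$, and call the resulting statistic $T'$. Replace each $y_i$, independently with probability $\beta$, by a draw from $\mathrm{Unif}(1,1+\gamma)$. The new statistic $T$ has its law under $(P,Q)$.

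Each replacement changes the statistic by at most $1/N$, so $\mathbb E|T-T'|\le\beta$. For any $a>0$,

$$\mathbb P(T>\tau_N)\le\alpha+\mathbb P\big(\tau_N-a/\sqrt N<T'\le\tau_N\big)+\beta\sqrt N/a.$$

By Smirnov's classical theorem, $\sqrt N\,T'$ has a continuous limit law. Its distribution functions therefore converge uniformly. So there are absolute constants $a,N_0$ for which the middle term is at most $1/4$ whenever $N\ge N_0$.

For $N_0\le N\le(a/(4\beta))^2$, the power is thus at most $\alpha+1/2<1-\alpha$. For $N<N_0$, the same coupling bounds it by $\alpha+N_0\beta$, which is less than $1-\alpha$ when $n\ge n_0$. ∎

### A.9 Proof of Lemma 3

Since $\log_2d\ge2$,

$$\sum_\psi w_\psi^2\le1+2\log_2d\sum_{\ell\ge1}\ell^{-3/2}\le6\log_2d.$$

For the second claim, identify vectors with step functions on $(0,1]$, and normalize the Haar basis in $L_2(0,1)$. Both sides scale by the same factor.

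First let $g$ be nonnegative and nonincreasing, with Haar coefficients $c_{j,\ell}$. For $b=2^{-j}$ and $\ell\ge2$,

$$0\le c_{j,\ell}\le\frac{\sqrt b}2\big(g((\ell-1)b)-g(\ell b)\big).$$

These bounds telescope. For $0\le r<j$, it follows that

$$\sum_{2^r<\ell\le2^{r+1}}\ell^{3/4}c_{j,\ell}^2\le2^{3(r+1)/4}\,\frac b4\,g(2^rb)^2=2^{-5/4}\,2^{-r/4}\,2^{r-j}g(2^{r-j})^2.$$

Monotonicity gives $\sum_{i\ge1}2^{-i}g(2^{-i})^2\le2\|g\|^2$. Summing over $j>r$ and then over $r$,

$$\sum_j\sum_{\ell\ge2}\ell^{3/4}c_{j,\ell}^2\le\frac{2^{-1/4}}{1-2^{-1/4}}\|g\|^2\le6\|g\|^2.$$

The constant term and the terms with $\ell=1$ contribute at most $\|g\|^2$, by Bessel's inequality. Since $1/w\le\ell^{3/4}$ for $\psi_{j,\ell}$, the claim holds for $g$ with constant $7$. The weights are symmetric, so it also holds for nonnegative nondecreasing functions.

A general monotone $v$ equals $v_+-v_-$, where both parts are nonnegative and monotone. This gives the bound $2\cdot7(\|v_+\|^2+\|v_-\|^2)=14\|v\|^2$. ∎

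### A.10 Proof of Theorem 5

Given the reference points, the $D_i$ are i.i.d. Let $\mu$ and $\Sigma$ be their conditional mean and covariance. Set

$$M=s(s-1)\|\mu\|^2,\qquad\Gamma=s\|\Sigma\|_F.$$

Expanding each $D_i$ about $\mu$ shows that $S$ has conditional mean $M$ and conditional variance

$$4s(s-1)^2\mu^\top\Sigma\mu+2s(s-1)\|\Sigma\|_F^2\le4\Gamma M+2\Gamma^2. \tag{7}$$

**Noise.** Let $K=\sum_\psi w_\psi\psi\psi^\top$, so that $\|K\|_F^2\le6\log_2d$ by Lemma 3. Let $Z,Z'$ be independent draws from $H$, independent of the data. Since $0\preceq\Sigma\preceq2H(\Phi\Phi^\top)$,

$$\mathbb E\|\Sigma\|_F^2\le4\,\mathbb E\langle\Phi(Z),\Phi(Z')\rangle^2=4\sum_{i,j=1}^dK_{ij}^2\,\mathbb P\big(r(Z)=i,\ r(Z')=j\big).$$

Each probability here is at most $2/s^2$. To see this, condition on which of $P,Q$ generated each of $Z,Z'$. Append them to the corresponding reference samples, and condition on the two enlarged samples as unordered sets. Then $(Z,Z')$ is uniform over at least $s^2$ ordered pairs of points. The values $i,j$ determine the ranks of $Z,Z'$ among all $d+2$ points, except for their order when $i=j$. So at most two pairs qualify.

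It follows that

$$\mathbb E\,\Gamma^2\le48\log_2d. \tag{8}$$

Under the null, $\mu=0$. Then (7) and (8) give $\mathbb ES^2\le96\log_2d$, so the test has level $\alpha$.

**Signal.** Choose a nondecreasing $f$ with $Hf^2\le1$ and $|(P-Q)f|\ge\delta/2$. Put $L=\sqrt s$ and $v_i=f_L(\xi_i)$ for $1\le i\le d$. The vector $v$ is monotone, and

$$\mathbb E\|v\|^2=s(P+Q)f_L^2\le2s. \tag{9}$$

Let $\bar f(z)=v_{r(z)}$ when $r(z)\ge1$, and $\bar f(z)=0$ otherwise. Define $\nu\in\mathbb R^d$ by $\nu_i=(P-Q)\{z:r(z)=i\}$. Then $(P-Q)\bar f=\langle v,\nu\rangle$ and $\mu_\psi=\sqrt{w_\psi}\langle\psi,\nu\rangle$. Cauchy-Schwarz and Lemma 3 yield

$$\big((P-Q)\bar f\big)^2\le14\|v\|^2\|\mu\|^2. \tag{10}$$

**Approximation error.** For an upper half-line $I$, or for $I=\mathbb R$, let $\mathrm{gap}(I)$ be the $H$-measure of those $z\in I$ for which $I\cap(-\infty,z]$ contains no reference point. An interval $I'$ with $H(I')=u$ contains no reference point with probability

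$$(1-P(I'))^s(1-Q(I'))^s\le(1-u)^d.$$

Hence $\mathbb E\,\mathrm{gap}(I)\le1/(d+1)$.

The set $\{r=0\}$ contributes at most $L\,\mathrm{gap}(\mathbb R)$ to $H|f_L-\bar f|$. Off this set,

$$f_L(z)-\bar f(z)=\int_{-L}^L1\{f(\xi_{r(z)})\le a<f(z)\}\,da,$$

which contributes at most $\int_{-L}^L\mathrm{gap}(\{f>a\})\,da$. Thus $\mathbb E\,H|f_L-\bar f|\le3L/(d+1)$. Together with (6), this gives

$$\mathbb E|(P-Q)(f-\bar f)|\le\frac1{2L}+\frac{6L}{d+1}\le\frac4{\sqrt s}. \tag{11}$$

**Conclusion.** By (8), (9), (11) and Markov's inequality, the following hold together with probability at least $1-3\alpha/4$:

$$\Gamma^2\le\frac{192\log_2d}{\alpha},\qquad\|v\|^2\le\frac{8s}\alpha,\qquad|(P-Q)(f-\bar f)|\le\frac{16}{\alpha\sqrt s}.$$

Since $s>N/4$, the hypothesis gives $s\delta^2\ge C_1\sqrt{\log_2d}$, where $C_1$ can be made as large as we wish by increasing $C$. For large $C_1$, the third bound implies $|(P-Q)\bar f|\ge\delta/4$. Then (10) gives

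$$M\ge\frac{\alpha(s-1)\delta^2}{1792}\ge\frac{\alpha C_1\sqrt{\log_2d}}{3584}.$$

Take $C_1$ large enough that $M/2$ exceeds the threshold in (4), and that $16\Gamma/M+8\Gamma^2/M^2\le\alpha/4$. By (7) and Chebyshev's inequality, the conditional probability of acceptance is then at most $\alpha/4$. The total probability of acceptance is at most $\alpha$. ∎

### A.11 Proof of Proposition 3

**The KS test.** Let $f$ be nondecreasing with $Hf^2\le1$. Writing $f_L=-L+\int_{-L}^L1\{f>a\}\,da$ and using (6), we get $\delta\le2L\rho_0+1/(2L)$. Optimizing over $L$ gives $\delta^2\le4\rho_0$. Now apply Proposition 1 with $k=0$ and $\sigma_0=1$.

**Level of (5).** Under the null, the labels of the sorted observations form a uniform split. Let $W_i$ be the value of $W$ at the $i$th smallest observation. Use random pairing, and condition on the pairs. For $i\le r$, $W_i$ is the difference of two partial sums, each taken from a fixed list of at most $r$ independent signs. Hoeffding's maximal inequality, applied to each list, gives

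$$\mathbb P\Big(\max_{i\le r}|W_i|>a\Big)\le4e^{-a^2/(8r)}.$$

So the probability that $W_i^2>\lambda_Ni$ for some $i\in(r/2,r]$ is at most $4e^{-\lambda_N/16}$. At most $\log_2N+2$ dyadic ranges cover $1\le i\le N$. The upper half of the sample is handled symmetrically. A union bound gives level $\alpha$.

**Power of (5).** Let

$$\kappa=\sup_I\frac{|(P-Q)(I)|}{\sqrt{H(I)}},$$

where $I$ ranges over half-lines of positive mass. For $f$ as above and $L\ge1$, Cauchy-Schwarz gives

$$\int_0^L\sqrt{H(f>a)}\,da\le1+\Big(\int_1^L\frac{da}a\Big)^{1/2}\Big(\int_0^\infty aH(f>a)\,da\Big)^{1/2}\le1+\sqrt{\log L}.$$

The same bound holds for $-f$. Integrating over the level sets of the positive and negative parts of $f_L$, and using (6),

$$\delta\le2\kappa\big(1+\sqrt{\log L}\big)+\frac1{2L}.$$

Take $L=\sqrt N$. The hypothesis implies $\delta\ge1/\sqrt N$, so $\kappa^2\ge c\delta^2/\log N$.

Choose a half-line $I$ whose ratio is at least $\kappa/2$. Let $t$ be its endpoint and $u=H(I)$. Then

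$$|\mathbb EW(t)|\ge N\kappa\sqrt u/2,\qquad\mathrm{Var}\,W(t)\le2Nu,\qquad\mathbb E\,m(t)\le2Nu.$$

With probability at least $1-\alpha$, we therefore have both

$$|W(t)|\ge N\kappa\sqrt u/2-2\sqrt{Nu/\alpha}\qquad\text{and}\qquad m(t)\le4Nu/\alpha.$$

On this event the test rejects, provided $\sqrt N\kappa>4(1+\sqrt{\lambda_N})/\sqrt\alpha$. This follows from the hypothesis when $C$ is large, since $\lambda_N=O(\log\log N)$. ∎

### A.12 Proof of Theorem 1 and Corollary 2

By Theorem 2, every pair in $\mathcal A_k(n)$ has $\delta^2\ge c/n$. Proposition 3 and Theorem 5 then give the three upper bounds.

Proposition 2 gives the lower bound for the KS test. For the other two, Lemma 2 places every $(P_\epsilon,Q_\epsilon)$ in $\mathcal A_k(n)$.

- If $N\le nJ/(16C_0\log J)$, Theorem 4 with $\eta=1$ bounds the power of a pointwise test by $e\alpha+J^{-1/2}$. This is less than $1-\alpha$ for $n\ge n_0$.
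- If $N\le n\sqrt J/C_0$, Theorem 3 bounds the power of a rank test, for some $\epsilon$, by $\alpha+\frac12(e^{1/2}-1)^{1/2}<1-\alpha$.

Since $J\asymp\log n$, Theorem 1 follows.

For Corollary 2, note that given the pooled sample, the absolute $t$-statistic is an increasing function of $|\bar x-\bar y|$. The permutation $t$-test is thus the test based on (1) with $\mathcal F=\{x\mapsto x\}$. Theorem 2 applies to it, which gives the upper bounds.

For the lower bounds, take $k=1$. The pairs in Lemma 2 and Proposition 2 are supported on $[0,\infty)$, where $g_0^+(x)=x$. Both proofs verified the condition of Proposition 1 for the subclass $\{g_0^+\}$. Hence the permutation $t$-test detects all of these pairs at sample size $n$, and the same lower bounds apply. ∎

## References

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Annals of Mathematical Statistics*, 23.

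Canner, P. L. (1975). A simulation study of one- and two-sample Kolmogorov-Smirnov statistics with a particular weight function. *Journal of the American Statistical Association*, 70.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics*, 29.

Diakonikolas, I., Kane, D. M., and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*. arXiv:1508.05538.

Ducharme, G. R. and Ledwina, T. (2003). Efficient and adaptive nonparametric test for the two-sample problem. *Annals of Statistics*, 31.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Annals of Mathematical Statistics*, 33.

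Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics*, 27.

Inglot, T., Ledwina, T., and Ćmiel, B. (2019). Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. *ESAIM: Probability and Statistics*, 23.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics*, 50.

Ledwina, T. (2026). On weighted Kolmogorov-Smirnov-type tests for the two-sample problem. arXiv:2612.05321.

Margulis, G. A. (1974). Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10.

Mason, D. M. and Schuenemeyer, J. H. (1983). A modified Kolmogorov-Smirnov test sensitive to tail alternatives. *Annals of Statistics*, 11.

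Paik, S., Celentano, M., Green, A., and Tibshirani, R. J. (2023). Integral probability metrics meet neural networks: The Radon-Kolmogorov-Smirnov test. arXiv:2309.02422.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56.

Sadhanala, V., Wang, Y.-X., Ramdas, A., and Tibshirani, R. J. (2019). A higher-order Kolmogorov-Smirnov test. *AISTATS*. arXiv:1903.10083.

Wang, Y.-X., Smola, A., and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. *ICML*.

Wei, Y., Wainwright, M. J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47. arXiv:1703.06810.

Zou, Z., Guan, M., Yuan, P., and Feng, S. (2026). Testing equality of distributions via repeatedly integrated quantile metrics under weak moment conditions. arXiv:2609.04935.
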